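# A Short Proof of the Faithfulness of Conditional Truncated Densities Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional truncated densities Bayesian networks (ctdBN) handle continuous random variables by attaching univariate densities to the nodes of a discrete Bayesian network. Their use is justified by a theorem of Cortijo and Gonzales: every Lipschitz mixed probability distribution is a uniform limit of ctdBNs. Most of the original proof deals with unbounded domains, first by showing that the density vanishes at infinity and then by calibrating Gaussian tails. In this paper, we show that both steps can be removed. It suffices to fix a regular grid first, and then to move a small amount of probability mass from the tails onto finitely many cells. The proof is self-contained, uses only uniform densities and treats the continuous and mixed cases at once. It also applies to all uniformly continuous distributions, and it yields the decomposability of the approximation immediately.

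*Keywords:* Bayesian network, mixed probability distribution, discretization, uniform approximation

## 1. Introduction

Bayesian networks (BN) [1] are easiest to use when all their variables are discrete, so continuous variables are often discretized. To recover some of the information lost in this operation, Cortijo and Gonzales [2] introduced ctdBNs, in which each discretization interval carries its own univariate density. Their main theoretical result [2, Propositions 2 and 3] is that this model is *faithful*: it can approximate any Lipschitz mixed probability distribution within any prescribed error, uniformly over the whole domain.

On a bounded domain, a fine histogram does the job. On an unbounded one, a discretization has only finitely many intervals, so some of them are unbounded and the Lipschitz condition no longer controls the variations of the density on them. In [2], these intervals receive a separate construction and a separate error analysis.

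In this paper, we give a proof that needs neither. It rests on the order in which two choices are made. The mesh is chosen first, on a possibly infinite grid, and this fixes the volume $v$ of the cells. Moving a total mass $\tau$ between cells then changes the height of the histogram by at most $\tau/v$. A bounded box is chosen second, so large that the mass outside it is negligible compared with $v$. Discretization pushes this mass into the border cells of the box, and the resulting histogram is a ctdBN.

Section 2 sets the notation and discusses earlier works. Section 3 recalls the model and states the results. Section 4 compares the two proofs, and Section 5 concludes. The proofs are in the appendix.

## 2. Related Works

We mostly keep the notation of [2]. The discrete variables are $\mathbf{X_D}=(X_1,\ldots,X_d)$, with finite or countable joint domain $\mathbf{\Omega_D}$. The case $d=0$ is allowed, and $\mathbf{\Omega_D}$ is then a single point. The continuous variables are $\mathring{\mathbf{X}}_\mathbf{C}=(\mathring X_{d+1},\ldots,\mathring X_n)$. The domain $\mathring\Omega_i$ of $\mathring X_i$ is any real interval of positive length, bounded or not, with or without its endpoints, and $\mathring{\mathbf\Omega}_\mathbf{C}=\prod_{i>d}\mathring\Omega_i$. A *mixed probability distribution* is a non-negative measurable function $f$ on $\mathbf{\Omega_D}\times\mathring{\mathbf\Omega}_\mathbf{C}$ such that $\sum_y\int f(y,\mathring x)\,d\mathring x=1$.

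The closest work is the proof in [2], which is the only proof of the theorem known to us. We retain from it the regular grid, the uniform densities on bounded intervals, and the idea of encoding the exact distribution of the discretized variables by the chain rule.

That proof opens with a multivariate form of Barbălat's lemma, by which a uniformly continuous integrable function vanishes at infinity. Farkas and Wegner [3] prove the one-dimensional lemma directly, by comparing a function with its local averages. Inequality (2) below is the same comparison, and is also the classical bound on the bias of a histogram. Inserting their argument into [2] would shorten the opening step but leave the other ones in place.

Related results exist for mixture models. Vandermeulen and Ledent [4] study mixtures of products of histograms, on the unit cube and for the $L^1$ distance. Nguyen et al. [5] approximate uniformly any continuous density vanishing at infinity by finite location-scale mixtures, using convolutions, Riemann sums and one very flat component that absorbs the remaining mass. Nearer to our treatment of the tails, Nguyen [6, proof of Corollary 3.9] truncates a countable Erlang mixture and gives the discarded weight to one of the retained components. The mixtures of [5, 6] are not ctdBNs, because their components are not confined to the cells of a partition. Finally, Inequality (4) below can be viewed as an instance of the coupling inequality [7]. None of these results is assumed in our proofs.

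## 3. Conditional Truncated Densities Bayesian Networks

The following three definitions describe the model of [2].

**Definition 1 (Discretization).** *Given cut points $t_1<\cdots<t_{r_i}$ in $\mathring\Omega_i$, let $q_i(\mathring x_i)\in\{0,\ldots,r_i\}$ be the number of cut points that are at most $\mathring x_i$. Variable $X_i=q_i(\mathring X_i)$ is the discretized counterpart of $\mathring X_i$, and the sets $q_i^{-1}(k)$ are its discretization intervals. We write $\mathbf{X_C}=(X_{d+1},\ldots,X_n)$.*

**Definition 2 (Conditional truncated density).** *A conditional truncated density is a family $h_i(\cdot|k)$, $k=0,\ldots,r_i$, of probability densities on $\mathring\Omega_i$ such that $h_i(\cdot|k)$ is zero outside $q_i^{-1}(k)$.*

As in the proofs of [2], the last discretization interval includes the maximum of $\mathring\Omega_i$ when there is one. Note that $h_i(\cdot|k)$ may also vanish on part of its own interval. In particular, it can be uniform on a bounded piece of an unbounded interval.

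**Definition 3 (ctdBN).** *A ctdBN consists of a discretization of each continuous variable, a discrete BN over $X_1,\ldots,X_n$ and, for each $i>d$, a leaf $\mathring X_i$ whose only parent is $X_i$ and which carries a conditional truncated density $h_i$. If $P$ is the joint distribution of the discrete BN, the ctdBN represents*

$$g(y,x,\mathring x)=P(y,x)\prod_{i=d+1}^n h_i(\mathring x_i|x_i),$$

*where $y$, $x$ and $\mathring x$ are values of $\mathbf{X_D}$, $\mathbf{X_C}$ and $\mathring{\mathbf X}_\mathbf{C}$ respectively.*

### 3.1. Faithfulness

A ctdBN *approximates $f$ up to $\epsilon$* if

$$|g(y,x,\mathring x)-f(y,\mathring x)|\le\epsilon\quad\text{for all }(y,\mathring x)\in\mathbf{\Omega_D}\times\mathring{\mathbf\Omega}_\mathbf{C},\tag{1}$$

where $x$ is the discretized value of $\mathring x$. We call $f$ *uniformly continuous* if, for every $\eta>0$, there is a $\delta>0$ such that $|f(y,\mathring x)-f(y,\mathring z)|\le\eta$ for all $y$ and all $\mathring x,\mathring z$ at Euclidean distance at most $\delta$. If $f$ is $M$-Lipschitz in its continuous variables, this holds with $\delta=\eta/M$.

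**Proposition 1.** *Let $f$ be a uniformly continuous mixed probability distribution, for instance one that is Lipschitz in its continuous variables. For every $\epsilon>0$, some ctdBN approximates $f$ up to $\epsilon$. Moreover, each density $h_i(\cdot|k)$ can be taken uniform on a bounded interval.*

This contains Proposition 3 of [2] and, for $d=0$, its Proposition 2. Since uniform continuity can be checked without estimating derivatives, Corollary 1 of [2] also follows easily, with wider ranges of parameters.

**Corollary 1.** *For every $\epsilon>0$, ctdBNs approximate up to $\epsilon$ the non-degenerate Normal densities in any dimension, the Beta densities on $[0,1]$ with $\alpha,\beta\ge1$, the Gamma densities on $[0,+\infty)$ with shape $\alpha\ge1$, and all finite products of these over disjoint sets of variables.*

Our construction discretizes each variable separately, so it preserves independence. This gives Proposition 4 of [2].

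**Proposition 2.** *In Proposition 1, suppose that the variables are partitioned into non-empty blocks and that $f=\prod_j f_j$, where $f_j\ge0$ depends only on the variables of block $j$. Then the ctdBN can be chosen so that its connected components are these blocks, each completed with the discretized counterparts of its continuous variables.*

### 3.2. The role of the domains

The statements in [2] only require that no domain be a singleton. That domains are intervals is implicit there, and it is used both in the definition of truncated densities and in the proof. We made this convention explicit because it cannot simply be dropped.

**Proposition 3.** *If the domains are allowed to be countable unions of intervals, there is a Lipschitz density in two variables that no ctdBN approximates up to any $\epsilon<1$.*

## 4. Comparison with the Original Proof

Table 1 lists the steps of [2] that are no longer needed. What remains is one averaging inequality and one comparison between two events.

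| Issue | Proof in [2] | Present proof |
|---|---|---|
| Choice of a bounded box | $f$ is shown to vanish at infinity, by contradiction, using infinitely many balls and a lower bound on their volumes | any box of high enough probability |
| Unbounded intervals | half-Normal densities, calibrated so that one flat factor offsets all the tall ones | the same uniform densities as elsewhere |
| Error in the tails | three classes of coordinates and an estimate on a product of powers | the same bound as inside the box |
| Discrete variables | a second proof, which conditions on each $y$ and builds a common grid | $y$ is carried along in the events |
| Decomposability | induction on factorized integrals | functions of independent variables are independent |

Table 1: The steps of the two proofs.

The two constructions differ in two minor respects. First, our box is determined by the mass of the tails rather than by their height, so it may be larger than that of [2]. Neither theorem bounds the size of the network.

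Second, our densities vanish on part of the unbounded intervals. If positive ones are preferred, apply Proposition 1 with $\epsilon/2$ and replace each $h_i(\cdot|k)$ by $(1-\eta)h_i(\cdot|k)+\eta u_{i,k}$, where $u_{i,k}$ is any bounded positive density on $q_i^{-1}(k)$. The new function $g$ is a polynomial in $\eta$ with bounded coefficients, so (1) holds for all small enough $\eta>0$.

## 5. Conclusion

The faithfulness of ctdBNs follows from two elementary facts: a uniformly continuous density is close to its histogram on a fine grid, and a histogram on a fixed grid changes little when little mass is moved. The argument does not control the number of arcs inside a connected component. Finding conditions under which the discrete BN can be kept of small treewidth would be a useful complement, since treewidth governs the cost of inference.

## Appendix: proofs

**Proof of Proposition 1** Let $(\mathbf{X_D},\mathring{\mathbf X}_\mathbf{C})$ be distributed according to $f$, and let $\delta$ be given by uniform continuity for $\eta=\epsilon/2$.

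*The grid.* Partition each $\mathring\Omega_i$ into two or more intervals of a common length $\ell_i\le\delta/\sqrt n$, called *bins*. A bounded domain is cut into equal parts, a half-line is cut starting from its endpoint, and $\mathbb R$ is cut at the multiples of $\ell_i$. A point separating two bins belongs to the right one. Products of bins are called *cells*. They all have volume $v=\prod_{i>d}\ell_i$ and diameter at most $\delta$. For every $y$, every cell $Q$ and every $\mathring x\in Q$, we thus have

$$\bigl|\,v f(y,\mathring x)-\Pr(\mathbf{X_D}=y,\ \mathring{\mathbf X}_\mathbf{C}\in Q)\bigr|\le\int_Q|f(y,\mathring x)-f(y,\mathring z)|\,d\mathring z\le\frac{\epsilon v}{2}.\tag{2}$$

*The network.* On each axis, select consecutive bins $B_{i,0},\ldots,B_{i,r_i}$, with $r_i\ge1$, so that the box $K=\prod_{i>d}(B_{i,0}\cup\cdots\cup B_{i,r_i})$ satisfies

$$\Pr(\mathring{\mathbf X}_\mathbf{C}\notin K)\le\frac{\epsilon v}{2}.\tag{3}$$

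This is possible because $\mathring{\mathbf\Omega}_\mathbf{C}$ is the union of an increasing sequence of such boxes. Take the left endpoints of $B_{i,1},\ldots,B_{i,r_i}$ as cut points. Then $q_i=k$ on $B_{i,k}$, so $h_i(\cdot|k)=\mathbf 1_{B_{i,k}}/\ell_i$ defines a conditional truncated density.

Let $X_i=q_i(\mathring X_i)$ for $i>d$. Give each of $X_1,\ldots,X_n$ all its predecessors as parents, with table $\Pr(X_i|X_1,\ldots,X_{i-1})$, chosen arbitrarily when the condition has probability zero. By the chain rule, this defines a ctdBN with $P(y,x)=\Pr(\mathbf{X_D}=y,\ \mathbf{X_C}=x)$.

*The error.* Fix $(y,\mathring x)$. Let $x$ be the discretized value of $\mathring x$ and let $Q$ be the cell containing $\mathring x$.

- If $Q\subseteq K$, then $Q=\prod_{i>d}B_{i,x_i}$, so $v\,g(y,x,\mathring x)=\Pr(\mathbf{X_D}=y,\ \mathbf{X_C}=x)$. In addition, the events $\{\mathbf{X_C}=x\}$ and $\{\mathring{\mathbf X}_\mathbf{C}\in Q\}$ coincide whenever $\mathring{\mathbf X}_\mathbf{C}\in K$.
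- Otherwise, $Q$ is disjoint from $K$ and $g(y,x,\mathring x)=0$.

In both cases,

$$\bigl|\,v\,g(y,x,\mathring x)-\Pr(\mathbf{X_D}=y,\ \mathring{\mathbf X}_\mathbf{C}\in Q)\bigr|\le\Pr(\mathring{\mathbf X}_\mathbf{C}\notin K)\le\frac{\epsilon v}{2}.\tag{4}$$

Adding (2) and (4) and dividing by $v$ gives (1). ■

**Proof of Corollary 1** Each of the Normal, Beta and Gamma densities listed is continuous on a closed domain, and tends to $0$ at infinity if this domain is unbounded. It is therefore bounded and uniformly continuous. Finite products of bounded uniformly continuous functions are again bounded and uniformly continuous, since $|ab-a'b'|\le|a|\,|b-b'|+|b'|\,|a-a'|$. So Proposition 1 applies. ■

**Proof of Proposition 2** By Tonelli's theorem, the total masses of the $f_j$ have product $1$, so we may rescale each of them to be $1$. The blocks are thus mutually independent under $f$. Replacing every $\mathring X_i$ by $X_i=q_i(\mathring X_i)$ keeps them independent. Hence the distribution $P$ in the proof of Proposition 1 is the product of its marginals over the blocks, and the chain rule can be applied inside each block separately. This leaves $g$ unchanged, connects each block, and creates no arc between different blocks. ■

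**Proof of Proposition 3** Let $A_k=[k,k+2^{-k}]$ for $k\ge1$, and let both variables have domain $\bigcup_kA_k$. Set $f=3$ on $\bigcup_k(A_k\times A_k)$ and $f=0$ elsewhere. Its integral is $3\sum_k4^{-k}=1$. It is $6$-Lipschitz because distinct sets $A_k$ are at distance at least $1/2$.

Given a ctdBN, choose distinct positive integers $a,b$ larger than all its cut points. The four points of $\{a,b\}^2$ have the same discretized value, which we omit from the notation. The product form of $g$ then gives

$$g(a,a)\,g(b,b)=g(a,b)\,g(b,a).$$

If (1) held with $\epsilon<1$, the left-hand side would exceed $4$ and the right-hand side would be less than $1$, a contradiction. ■
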